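# MMD Aggregated Two-Sample Testing without Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-sample testing when the difference of two densities on $\mathbb R^d$ lies in a Sobolev ball of unknown smoothness $s$. The MMDAgg test of Schrab et al. (2023) is minimax optimal up to an iterated logarithm, provided that both densities are bounded and the sample sizes are comparable. We remove both assumptions and determine the exact order of the cost of not knowing $s$.

Let $m$ be the smaller sample size, and suppose only that one density lies in a ball of $L^r$; for $r=1$ this is no restriction. We construct one permutation test, based on the Maximum Mean Discrepancy (MMD), which has non-asymptotic level and uses neither $s$ nor $r$. For $1\le r<2$ it attains the minimax rate $m^{-rs/(2rs+d)}$ with no logarithmic loss. For $2\le r\le\infty$ it attains $(m/\sqrt{\ln\ln m})^{-2s/(4s+d)}$. Over weak $L^r$ balls with $1<r<2$ it attains $(m/\ln\ln m)^{-rs/(2rs+d)}$. We prove matching lower bounds in all three cases.

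## 1 Introduction

Given samples of sizes $m\le n$ from densities $p$ and $q$, we wish to decide whether $p=q$. The power of an MMD test (Gretton et al., 2012) depends on a bandwidth, and the best bandwidth depends on the unknown smoothness of $p-q$. Schrab et al. (2023, Theorem 9 and Corollary 10) address this by aggregating tests over bandwidths. Their test, MMDAgg, detects every difference of Sobolev smoothness $s$ whose $L^2$-norm exceeds a constant times

$$\left(\frac{m+n}{\ln\ln(m+n)}\right)^{-2s/(4s+d)},$$

assuming that $\max(\|p\|_\infty,\|q\|_\infty)\le M$ and $n\le Cm$.

In that theorem only the difference has to be smooth. The part shared by $p$ and $q$ is a nuisance, but it must still be bounded. This excludes densities with poles, and gives no uniform guarantee when the data contain tight clusters. We ask what can be achieved without this assumption.

**Our contributions.** We show that the integrability of the nuisance determines both the exponent of the optimal rate and the cost of adaptation.

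| Assumption on one of the densities | $s$ known | $s$ unknown |
|---|---|---|
| None | $m^{-s/(2s+d)}$ | $m^{-s/(2s+d)}$ |
| $L^r$ ball, $1<r<2$ | $m^{-rs/(2rs+d)}$ | $m^{-rs/(2rs+d)}$ |
| Weak $L^r$ ball, $1<r<2$ | $m^{-rs/(2rs+d)}$ | $(m/\ln\ln m)^{-rs/(2rs+d)}$ |
| $L^r$ ball, $2\le r\le\infty$ | $m^{-2s/(4s+d)}$ | $(m/\sqrt{\ln\ln m})^{-2s/(4s+d)}$ |

- One test attains the whole last column, for all $s>0$ and any ratio $n/m$ (Theorem 6). No entry can be improved (Theorem 7). In the first two rows, adaptation to smoothness is free.
- The last row contains the setting of Schrab et al. (2023). It gives a smaller rate over a larger class, for every kernel that they allow.
- We identify the minimax rate for every nuisance class that contains the uniform density and is stable under averaging over dyadic cubes. The same test attains it up to an iterated logarithm (Theorems 5 and 7).
- The number $B$ of permutations only has to satisfy $B+1\ge3/\alpha$, where $\alpha$ is the level.

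**Related works.** The factor $\sqrt{\ln\ln m}$ is the classical cost of adaptation in testing (Spokoiny, 1996; Ingster, 2000). English et al. (2026) attain it for two samples from bounded, compactly supported densities. Normalising MMD statistics by functions of the pooled sample is an idea of Biggs et al. (2023). Section 4 gives a fuller comparison.

**Outline.** Section 2 sets up the problem. Section 3 constructs the test and states the results. Section 4 discusses earlier work and Section 5 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Hypothesis testing

We observe independent variables $X_1,\dots,X_m\sim p$ and $Y_1,\dots,Y_n\sim q$, where $p$ and $q$ are densities on $\mathbb R^d$. A possibly randomised test $\Delta\in\{0,1\}$ has *level* $\alpha$ if $\mathbb P(\Delta=1)\le\alpha$ whenever $p=q$. With $\widehat\psi(\xi)=\int\psi(x)e^{-ix^\top\xi}\,dx$, the Sobolev ball is

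$$\mathcal S_d^s(R)=\Big\{\psi\in L^1\cap L^2:\ \int\|\xi\|_2^{2s}|\widehat\psi(\xi)|^2\,d\xi\le(2\pi)^dR^2\Big\}.$$

Fix $R>0$ and $\beta\in(0,1)$, and let $\mathcal G$ be a class of densities. The *uniform separation rate* $\rho(\Delta,s,\mathcal G)$ is the infimum of those $\tilde\rho>0$ for which $\mathbb P(\Delta=0)\le\beta$ whenever

$$p\in\mathcal G\ \text{ or }\ q\in\mathcal G,\qquad p-q\in\mathcal S_d^s(R),\qquad\|p-q\|_2>\tilde\rho.$$

For $M\ge1$, we mainly consider the Lebesgue and weak Lebesgue balls of densities

$$\mathcal L_r(M)=\{q:\|q\|_r\le M\},\qquad \mathcal W_r(M)=\Big\{q:\int_\Omega q\le M|\Omega|^{1-1/r}\text{ for all Borel }\Omega\Big\}.$$

Every density belongs to $\mathcal L_1(1)$, and $\mathcal L_r(M)\subset\mathcal W_r(M)$ by Hölder's inequality.

### 2.2 Maximum Mean Discrepancy

Write $\psi=p-q$. For a bounded positive definite kernel $k$, the squared MMD equals $\iint k(x,y)\psi(x)\psi(y)\,dx\,dy$. Its usual unbiased estimator is

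$$U=\frac{\sum_{i\ne i'}k(X_i,X_{i'})}{m(m-1)}+\frac{\sum_{j\ne j'}k(Y_j,Y_{j'})}{n(n-1)}-\frac{2\sum_{i,j}k(X_i,Y_j)}{mn}.$$

Let $N=m+n$ and let $Z=(Z_1,\dots,Z_N)$ be the pooled sample. For a permutation $\pi$, we write $U^\pi$ for the estimator computed from $(Z_{\pi(1)},\dots,Z_{\pi(N)})$.

## 3 Construction of tests and bounds

### 3.1 Assumptions and notation

Throughout, $16\le m\le n$, $\alpha\in[e^{-m},e^{-1}]$ and $B+1\ge3/\alpha$. We set

$$A=\ln(1/\alpha),\qquad L=\ln\ln m,\qquad J=\Big\lfloor\frac2d\log_2\frac mA\Big\rfloor,\qquad v_\ell=2^{-\ell d}.$$

Positive constants $C,c$ may depend on $d$, on $\beta$, on the kernel, and on those of $s,R,r,M$ that appear in the statement. They never depend on $m,n,\alpha,B,p$ or $q$.

**Kernels.** As in Schrab et al. (2023), let $\varphi(u)=\prod_{i=1}^dK_i(u_i)$, where each $K_i\in L^1(\mathbb R)$ is a positive definite function with integral one. Then $|\varphi|\le\kappa:=\varphi(0)$ and $\widehat\varphi\ge0$. The kernel of bandwidth $2^{-\ell}$ is

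$$k_\ell(x,y)=\varphi_\ell(x-y),\qquad\varphi_\ell(u)=v_\ell^{-1}\varphi(2^\ell u).$$

We denote its squared MMD by $\mathrm{MMD}_\ell^2$ and the estimator by $U_\ell$. Some statements use one more condition:

**(V)** Each $K_i$ has bounded variation on $\mathbb R$.

It holds whenever the $K_i$ are non-increasing on $[0,\infty)$, as for the Gaussian and Laplace kernels.

With $f=p+q$, the noise at scale $\ell$ is measured by

$$\sigma_\ell^2=\iint k_\ell(x,y)^2f(x)f(y)\,dx\,dy,\qquad \widehat\sigma_\ell^2=\frac1{v_\ell}+\frac1{N(N-1)}\sum_{a\ne b}k_\ell(Z_a,Z_b)^2 .$$

**Nuisance classes.** The cubes of level $\ell\ge0$ are the sets $2^{-\ell}(z+[0,1)^d)$, $z\in\mathbb Z^d$. Let $\Pi_\ell$ replace a function by its average on each of them. We call $\mathcal G$ *admissible* if it contains the uniform density on $[0,1)^d$ and $\Pi_\ell\mathcal G\subset\mathcal G$ for all $\ell\ge 0$. Both $\mathcal L_r(M)$ and $\mathcal W_r(M)$ are admissible (Appendix B.5). For an admissible class, define

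$$D_\ell=\sup_{q\in\mathcal G}\|\Pi_\ell q\|_2\in[1,v_\ell^{-1/2}],\qquad\Phi_{s,\mathcal G}(t)=\min_{\ell\ge0}\Big\{2^{-2\ell s}+\frac{D_\ell}{t\sqrt{v_\ell}}\Big\}.$$

### 3.2 Non-asymptotic test aggregating multiple bandwidths

A *normaliser* is a family $\tau=(\tau_\ell)_{\ell\in\Lambda}$ of positive, permutation-invariant functions of $Z$, indexed by a fixed set $\Lambda\subset\{0,\dots,J\}$. Put $T=\max_\ell U_\ell/\tau_\ell$ and $T^\pi=\max_\ell U_\ell^\pi/\tau_\ell$. For independent uniform permutations $\pi_1,\dots,\pi_B$, define

$$\Delta^\tau=\mathbf 1\Big(1+\#\{b:T^{\pi_b}\ge T\}\le\frac\alpha3(B+1)\Big).$$

Taking $\Lambda=\{\ell\}$ and $\tau_\ell=\widehat\sigma_\ell$ gives the *single MMD test* with bandwidth $2^{-\ell}$.

Our test uses three normalisers with $\Lambda=\{0,\dots,J\}$. Let

$$\Sigma(\theta)=\sum_{\ell=0}^Jv_\ell^{2\theta}\,\widehat\sigma_\ell^2,\qquad\Theta=\Big\{\frac i{J+1}:i=0,\dots,J+1\Big\},$$

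and set

$$\tau^{(1)}_\ell=\widehat\sigma_\ell,\qquad\tau^{(2)}_\ell=\min_{\theta\in\Theta}\Sigma(\theta)\,v_\ell^{-\theta},\qquad\tau^{(3)}_\ell=v_\ell^{-1}.$$

The aggregated test $\Delta^\star$ rejects if at least one of the three corresponding tests rejects. It does not depend on $s,R,r,M$ or $\mathcal G$, and it can be computed in time $O((J+1)BN^2)$.

**Proposition 1** (proof in Appendix B.1). *Every test $\Delta^\tau$ has level $\alpha/3$, and $\Delta^\star$ has level $\alpha$.*

### 3.3 Controlling the power

Write $\|W\|_{(u)}=(\mathbb E|W|^u)^{1/u}$ for a random variable $W$. Let $\nu=\ln(18/(\alpha\beta))$, so that $2\le\nu\le CA$. The size of the permutation threshold is governed by

$$\Gamma(\tau)=m\,\Big\|\max_{\ell\in\Lambda}|U_\ell^\pi|/\tau_\ell\Big\|_{(\nu)},$$

where the expectation is over the data and a uniform permutation $\pi$.

**Lemma 2** (proof in Appendix B.2). *There is a constant $C$ with the following property. Let $\psi\in\mathcal S_d^s(R)$, and let $\Gamma>0$ satisfy $\Gamma\ge\Gamma(\tau)$. If, for some $\ell\in\Lambda$,*

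$$\|\psi\|_2^2\ge C\Big(2^{-2\ell s}+\frac{\sigma_\ell+\Gamma\,\mathbb E\tau_\ell}m\Big),$$

*then $\mathbb P(\Delta^\tau=0)\le\beta$.*

The next two propositions bound the quantities in this condition.

**Proposition 3** (proof in Appendix B.3).

*(a) We have $\sigma_\ell\le2\kappa/v_\ell$ and $\sigma_\ell\le C\|f\|_2/\sqrt{v_\ell}$.*

*(b) For $1<r<2$, we have $\sum_{\ell\ge0}v_\ell^{2/r}\sigma_\ell^2\le C\|f\|_r^2$.*

*(c) Under (V), we have $\sigma_\ell\le C\|\Pi_\ell f\|_2/\sqrt{v_\ell}$.*

Part (b) explains why adaptation is free for $1<r<2$. A density in an $L^r$ ball can make $\sigma_\ell$ of order $v_\ell^{-1/r}$ at any one scale, but not at many scales at once. The normaliser $\tau^{(2)}$ exploits this without knowing $r$. When $r=1$, all scales can be noisy together, but the statistics are then strongly correlated. This case is handled by $\tau^{(3)}$.

**Proposition 4** (proof in Appendix B.4). *The following hold for all densities $p$ and $q$.*

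*(a) We have $\Gamma(\tau^{(1)})\le C(A+L)$, and also $\Gamma(\tau^{(1)})\le C\big(A+\sqrt L+\ln(1+\|f\|_2)\big)$.*

*(b) We have $\Gamma(\tau^{(2)})\le CA$. The same bound holds for the normaliser of every single MMD test.*

*(c) Under (V), we have $\Gamma(\tau^{(3)})\le CA$.*

### 3.4 Uniform separation rates over Sobolev balls

We first treat a general nuisance class.

**Theorem 5** (proof in Appendix B.5). *Assume (V), let $s>0$, and let $\mathcal G$ be admissible. There is a single MMD test $\Delta$ such that*

$$\rho(\Delta,s,\mathcal G)^2\le C\,\Phi_{s,\mathcal G}(m/A).$$

*Moreover,*

$$\rho(\Delta^\star,s,\mathcal G)^2\le C\,\Phi_{s,\mathcal G}\big(m/(A+L)\big).$$

*The constant $C$ does not depend on $\mathcal G$.*

Our main result shows that, on Lebesgue balls, the term $L$ shrinks or disappears.

**Theorem 6** (proof in Appendix B.5). *Let $s>0$, $R>0$ and $M\ge1$.*

*(a) If $1<r<2$, or if $r=1$ and (V) holds, then*

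$$\rho(\Delta^\star,s,\mathcal L_r(M))\le C\Big(\frac{\ln(1/\alpha)}m\Big)^{rs/(2rs+d)}.$$

*(b) If $2\le r\le\infty$, then*

$$\rho(\Delta^\star,s,\mathcal L_r(M))\le C\Big(\frac{\ln(1/\alpha)+\sqrt{\ln\ln m}}m\Big)^{2s/(4s+d)}.$$

*(c) If $1<r<2$ and (V) holds, then*

$$\rho(\Delta^\star,s,\mathcal W_r(M))\le C\Big(\frac{\ln(1/\alpha)+\ln\ln m}m\Big)^{rs/(2rs+d)}.$$

These rates cannot be improved.

**Theorem 7** (proof in Appendix A). *Let $\beta\le1/2$ and $M\ge1$, and let $\Delta$ be any test of level $\alpha$.*

*(a) For every $s>0$ and admissible $\mathcal G$, we have $\rho(\Delta,s,\mathcal G)^2\ge c\,\Phi_{s,\mathcal G}(m)$.*

*(b) For every $s>0$ and $1\le r\le2$, we have $\rho(\Delta,s,\mathcal L_r(M))\ge c\,(A/m)^{rs/(2rs+d)}$.*

*Now fix $0<s_1<s_2$. There are $c>0$ and $m_0$, depending only on $s_1,s_2,d,R,r$, such that the following hold for $m\ge m_0$.*

*(c) If $2\le r\le\infty$, then $\rho(\Delta,s,\mathcal L_r(M))\ge c\,(\sqrt L/m)^{2s/(4s+d)}$ for some $s\in[s_1,s_2]$.*

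*(d) If $1<r<2$, then $\rho(\Delta,s,\mathcal W_r(M))\ge c\,(L/m)^{rs/(2rs+d)}$ for some $s\in[s_1,s_2]$.*

Since $\Phi_{s,\mathcal G}(m/A)\le A\,\Phi_{s,\mathcal G}(m)$, the minimax rate at a fixed level is $\Phi_{s,\mathcal G}(m)^{1/2}$ for every admissible class. Part (d) shows that the term $L$ in Theorem 5 cannot be reduced in general.

Combining (b) with (c) and (d) shows that, for $r\le2$, Theorem 6 is sharp jointly in $m$ and $\alpha$. All alternatives used in the lower bounds satisfy $p\le2q$. For $M\ge2$, the rates therefore do not change if both densities are required to lie in the ball.

## 4 Related work

Schrab et al. (2023) build on Fromont et al. (2013) and Albert et al. (2022). They give each bandwidth a fixed weight $w$, and their bound contains $\ln(1/\alpha)+\ln(1/w)$. For their weights this is of order $A+L$ at the relevant bandwidth. Theorem 6(b) replaces it by $A+\sqrt L$, weakens two $L^\infty$ bounds to one $L^2$ bound, and drops the condition $n\le Cm$. Their Theorem 9 also requires a number of permutations at least of order $\alpha^{-2}\max w^{-2}$. Our test combines the same statistics in a different way, and we make no claim about MMDAgg itself.

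Li and Yuan (2024) allow unbounded densities, but require both to lie in a Sobolev ball, and hence in an $L^2$ ball. Their adaptive test is asymptotic, uses the Gaussian kernel and needs $s\ge d/4$. Hagrass and Sriperumbudur (2026) obtain adaptation up to a $\ln\ln$ factor for spectrally regularised tests, with bounded densities and comparable sample sizes. English et al. (2026) reach the rate $(m/\sqrt{\ln\ln m})^{-2s/(4s+d)}$ with a Jensen–Shannon statistic. Their theory covers bounded, compactly supported densities, $m=n$ and $s>3d/4$. All these results concern subclasses of the last row of our table. We know of no earlier adaptive result for the other rows.

For discrete distributions, it is known that the difficulty of $\ell_2$ closeness testing is governed by the $\ell_2$-norms of the distributions (Chan et al., 2014) and by the smaller sample size (Kim et al., 2022). The first bound of Theorem 5 is a continuous counterpart of this fact. Integrability constraints also affect the rates for estimating norms of a density (Goldenshluger and Lepski, 2022).

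Several ingredients are borrowed. Apart from scaling and the added term $1/v_\ell$, the normaliser $\tau^{(1)}$ is that of Biggs et al. (2023). The normaliser $\tau^{(3)}$ gives a supremum of MMDs over a family of bounded kernels, whose root-$m$ consistency goes back to Sriperumbudur et al. (2009). The reduction from permutations to a Rademacher chaos is taken from Kim et al. (2022). Power guarantees with few permutations appear in Domingo-Enrich et al. (2023), and the Markov argument we use for them appears in English et al. (2026). The lower bounds follow Ingster's mixture method. In particular, Theorem 7(c) is the argument of Spokoiny (1996) and Ingster (2000), included for completeness.

## 5 Conclusion and future work

Adaptive MMD testing needs neither bounded densities nor comparable sample sizes. Depending on the nuisance class, not knowing $s$ divides the effective sample size by a constant, by $\sqrt{\ln\ln m}$ or by $\ln\ln m$. One test achieves the optimal order in each case.

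We have not optimised the constants, the dependence on $\beta$, or the dependence on $\alpha$ when $r>2$. The exact cost of adaptation for an arbitrary admissible class remains open, and we have not studied $\Delta^\star$ empirically.

## Overview of Appendices

Appendix A proves the lower bounds. Appendix B proves the remaining results.

## Appendix A. Lower bounds on the minimax rates

### A.1 A general construction

Fix an integer $k$ larger than every smoothness under consideration. There is a function $\Psi\in C^k(\mathbb R)$, supported in $[0,2^j]$ for some integer $j\ge0$, which has integral zero and whose dilates $\Psi(2^l\cdot-z)$, $l,z\in\mathbb Z$, are pairwise orthogonal (Daubechies, 1988). Let

$$G(x)=\|\Psi\|_\infty^{-d}\prod_{i=1}^d\Psi(2^jx_i),\qquad\gamma=\|G\|_2^2\in(0,1].$$

For a cube $Q=2^{-\ell}(z+[0,1)^d)$, put $G_Q(x)=G(2^\ell x-z)$. These functions are pairwise orthogonal. Each vanishes outside its cube and satisfies $|G_Q|\le1$, $\int G_Q=0$ and $\int G_Q^2=\gamma v_\ell$.

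**Lemma 8.** *Let $q\in\mathcal G$ and let $\mathcal J$ be a finite set of levels. For each $\ell\in\mathcal J$, let $s_\ell\in(0,k]$, and let $\mathcal Q_\ell$ be a finite family of cubes of level $\ell$ on each of which $q$ is constant. Let $E_\ell$ be the $L^2$-norm of $q$ on their union, and put*

$$\zeta_\ell=m\,2^{-2\ell s_\ell}\sqrt{v_\ell}/E_\ell.$$

*There is $\delta_0=\delta_0(k,d,R)>0$ for which the following holds. Let $0<\delta\le\min(\delta_0,\min_\ell E_\ell^2)$, and let $\chi=\max_\ell e^{\delta^2\zeta_\ell^2/2}$. If every $\mathcal Q_\ell$ consists of one cube, we may instead take $\chi=\max_\ell e^{\delta\zeta_\ell}$. Suppose that $\beta\le1/2$ and*

$$\alpha(\chi-1)/|\mathcal J|\le1/100. \tag{1}$$

*Then every test of level $\alpha$ satisfies $\rho(\Delta,s_\ell,\mathcal G)^2\ge\gamma\delta\,2^{-2\ell s_\ell}$ for some $\ell\in\mathcal J$.*

*Proof.* Let $\eta_\ell=\sqrt\delta\,2^{-\ell s_\ell}/E_\ell\le1$. For $\omega\in\{\pm1\}^{\mathcal Q_\ell}$, define

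$$p_{\ell,\omega}=q\Big(1+\eta_\ell\sum_{Q\in\mathcal Q_\ell}\omega_QG_Q\Big).$$

This is a density bounded by $2q$. The difference $\psi=p_{\ell,\omega}-q$ satisfies $\|\psi\|_2^2=\gamma\eta_\ell^2E_\ell^2=\gamma\delta2^{-2\ell s_\ell}$.

Since the cubes of $\mathcal Q_\ell$ are disjoint, there is $c_G$ depending only on $G$ and $k$ such that

$$(2\pi)^{-d}\int\|\xi\|_2^{2k}|\widehat\psi|^2=\sum_{i_1,\dots,i_k}\|\partial_{i_1}\cdots\partial_{i_k}\psi\|_2^2=(c_G4^\ell)^k\|\psi\|_2^2.$$

By Jensen's inequality, the same integral with $s_\ell$ in place of $k$ is at most $(c_G4^\ell)^{s_\ell}\|\psi\|_2^2\le c_G^{s_\ell}\delta$. Hence $\psi\in\mathcal S_d^{s_\ell}(R)$ if $\delta_0$ is small enough.

Let $\mathcal R_\ell$ be the average over $\omega$ of $\prod_{i\le m}(p_{\ell,\omega}/q)(X_i)$. With expectations taken under $p=q$, and with independent uniform signs $\omega,\omega'$,

$$\mathbb E\,\mathcal R_\ell\mathcal R_{\ell'}=\mathbb E_{\omega,\omega'}\Big(1+\eta_\ell\eta_{\ell'}\sum_{Q,Q'}\omega_Q\omega'_{Q'}\int qG_QG_{Q'}\Big)^m.$$

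As $q$ is constant on $Q$, the integral vanishes unless $Q=Q'$. The expectation therefore equals $1$ when $\ell\ne\ell'$.

When $\ell=\ell'$, the bracket is non-negative, and $1+x\le e^x$ gives

$$\mathbb E\,\mathcal R_\ell^2\le\prod_Q\cosh y_Q,\qquad y_Q=m\gamma\eta_\ell^2\int_Qq.$$

Here $\sum_Qy_Q^2=m^2\gamma^2\eta_\ell^4v_\ell E_\ell^2\le\delta^2\zeta_\ell^2$. Since $\cosh y\le\min(e^{y^2/2},e^{|y|})$, we obtain $\mathbb E\,\mathcal R_\ell^2\le\chi$.

The average $\mathcal R$ of the $\mathcal R_\ell$ thus has mean $1$ and variance at most $(\chi-1)/|\mathcal J|$. By the Cauchy–Schwarz inequality and (1), the average power satisfies

$$\mathbb E[\Delta\mathcal R]\le\alpha+\sqrt{\alpha\operatorname{var}\mathcal R}\le e^{-1}+1/10<1/2.$$

So some pair $(p_{\ell,\omega},q)$ has type II error greater than $\beta$. ∎

### A.2 Proof of Theorem 7

In each case we apply Lemma 8 with a small constant $\delta$.

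**(a)** Let $\ell$ be the smallest level with $D_\ell/(m\sqrt{v_\ell})\ge2^{-2\ell s}$. Since $D_0=1$, we have $\ell\ge1$, and minimality gives $\Phi_{s,\mathcal G}(m)\le2\cdot2^{-2(\ell-1)s}$.

By admissibility, we can choose $q\in\Pi_\ell\mathcal G\subset\mathcal G$ and a finite family $\mathcal Q_\ell$ with $E_\ell\ge D_\ell/2\ge1/2$. Take $\mathcal J=\{\ell\}$ and $s_\ell=s$. Then $\zeta_\ell\le D_\ell/E_\ell\le2$, so (1) holds for small $\delta$.

**(b)** Let $\ell\ge0$ be the smallest level with $2^{\ell(2s+d/r)}\ge m/A$. Let $q$ equal $v_\ell^{-1/r}/2$ on one cube of level $\ell$. Spread the remaining mass uniformly over a disjoint set, large enough that $\|q\|_r\le1$.

With this cube, $\mathcal J=\{\ell\}$ and $s_\ell=s$, we have $E_\ell=v_\ell^{1/2-1/r}/2\ge1/2$ and $\zeta_\ell\le2A$. For $\delta\le1/200$,

$$\alpha(\chi-1)\le e^{-A}(e^{2\delta A}-1)\le2\delta Ae^{-A/2}\le1/100.$$

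Finally, $2^{-\ell s}\ge2^{-s}(A/m)^{rs/(2rs+d)}$ by minimality.

**Levels for (c) and (d).** Put $(t,\theta)=(m/\sqrt L,\,1/2)$ in case (c), and $(t,\theta)=(m/L,\,1/r)$ in case (d). Let $\mathcal J$ consist of the levels $\ell\ge1$ for which $2^{\ell(2s_\ell+d\theta)}=t$ has a solution $s_\ell\in[s_1,s_2]$. For large $m$, we have $|\mathcal J|\ge c\ln m$. Also $2^{-\ell s_\ell}=t^{-s_\ell/(2s_\ell+d\theta)}$, which is the claimed rate. It therefore suffices to arrange $\chi\le\sqrt{\ln m}$, since (1) then holds for large $m$.

**(c)** Let $q$ be uniform on $[0,1)^d$, and let $\mathcal Q_\ell$ contain all cubes of level $\ell$ in $[0,1)^d$. Then $E_\ell=1$ and $\zeta_\ell=\sqrt L$, so $\chi\le\sqrt{\ln m}$ for $\delta\le1$.

**(d)** Choose disjoint cubes $Q_\ell$, one of each level $\ell\ge0$, and define the density

$$q=a\sum_{\ell\ge0}v_\ell^{-1/r}\mathbf 1_{Q_\ell},\qquad a=1-2^{-d(1-1/r)}.$$

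The function $u\mapsto\sup_{|\Omega|=u}\int_\Omega q$ is affine between the points $u_\ell=\sum_{l\ge\ell}v_l$. At $u_\ell$ it equals $v_\ell^{1-1/r}\le u_\ell^{1-1/r}$, and beyond $u_0\ge1$ it equals $1$. Concavity of $u^{1-1/r}$ then gives $q\in\mathcal W_r(1)$.

With $\mathcal Q_\ell=\{Q_\ell\}$, we have $E_\ell=av_\ell^{1/2-1/r}\ge a$ and $\zeta_\ell=L/a$. Thus $\chi\le\sqrt{\ln m}$ for $\delta\le a^2/2$. ∎

## Appendix B. Proofs

We use four published results. Below, $\epsilon$ is a vector of independent Rademacher variables, and $H,H_0,\dots,H_J$ are fixed symmetric matrices with zero diagonal. Recall that $\mathbb E(\epsilon^\top H\epsilon)^2=2\|H\|_F^2$.

**(T1) Hanson–Wright inequality** (Rudelson and Vershynin, 2013, Theorem 1.1). For an absolute constant $c>0$ and all $t>0$,

$$\mathbb P(|\epsilon^\top H\epsilon|>t)\le2\exp\big(-c\min\{t^2/\|H\|_F^2,\ t/\|H\|_{\rm op}\}\big).$$

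**(T2) Hypercontractivity** (de la Peña and Giné, 1999, Theorem 3.2.2). For $u\ge2$, the variable $W=\max_\ell|\epsilon^\top H_\ell\epsilon|$ satisfies $\|W\|_{(u)}\le(u-1)\|W\|_{(2)}$.

**(T3) Maximal inequality** (Billingsley, 1999, Theorem 10.2). Let $S_0=0,S_1,\dots,S_K$ be random variables and let $u_l\ge0$. Suppose that $\mathbb E|S_j-S_i|^4\le(\sum_{i<l\le j}u_l)^2$ for all $i<j$. Then $\mathbb P(\max_j|S_j|\ge t)\le Ct^{-4}(\sum_lu_l)^2$ for an absolute constant $C$.

**(T4) Weak Young inequality** (Lieb and Loss, 2001, Section 4.3). Let $0<a<1$, $1<r<1/a$ and $1/r'=1/r-a$. If $|\{|h|>t\}|\le C_0t^{-1/(1-a)}$ for all $t>0$, then $\|h*f\|_{r'}\le C\|f\|_r$, where $C$ depends only on $C_0,a,r,d$.

We also record two elementary bounds. First, every $Z_a$ has density at most $f$, so

$$\mathbb E\widehat\sigma_\ell^2\le v_\ell^{-1}+\sigma_\ell^2. \tag{2}$$

Second, let $\psi=p-q\in\mathcal S_d^s(R)$. Split Plancherel's integral at $\|\xi\|_2=1$ and use $|\widehat\psi|\le\|\psi\|_1\le2$. This gives $\|\psi\|_2^2\le2+R^2$. By interpolation,

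$$\|\psi\|_r\le2+R\qquad(1\le r\le2). \tag{3}$$

### B.1 Proof of Proposition 1

When $p=q$, the variables $T,T^{\pi_1},\dots,T^{\pi_B}$ are exchangeable. Hence $(1+\#\{b:T^{\pi_b}\ge T\})/(B+1)$ is at most $u$ with probability at most $u$ (Romano and Wolf, 2005, Lemma 1). Take $u=\alpha/3$, and use a union bound for $\Delta^\star$. ∎

### B.2 Proof of Lemma 2

Write $\mu=\mathrm{MMD}_\ell^2$.

**Mean.** The function $\widehat\varphi$ is continuous and non-negative, with $\widehat\varphi(0)=1$. Choose $t_0>0$ such that $\widehat\varphi(\xi)\ge1/2$ for $\|\xi\|_2\le t_0$. Then

$$\mu=(2\pi)^{-d}\int\widehat\varphi(2^{-\ell}\xi)|\widehat\psi(\xi)|^2d\xi\ \ge\ \tfrac12\big(\|\psi\|_2^2-R^2(t_02^\ell)^{-2s}\big).$$

For $C$ large enough, the hypothesis therefore implies

$$m\mu\ge(96/\beta)(\sigma_\ell+\Gamma\,\mathbb E\tau_\ell). \tag{4}$$

**Variance.** Let $g=\varphi_\ell*\psi$ and $I=\int g^2f$. The linear part of the Hoeffding decomposition of $U_\ell$ is the centred version of $\frac2m\sum_ig(X_i)-\frac2n\sum_jg(Y_j)$. The three degenerate parts are orthogonal to it and to each other, and their variances sum to at most $4\sigma_\ell^2/m^2$. Thus

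$$\operatorname{var}U_\ell\le4I/m+4\sigma_\ell^2/m^2.$$

The form $[h,h']=\iint k_\ell(x,y)h(x)h'(y)\,dx\,dy$ is positive semidefinite on $L^1$. Applying the Cauchy–Schwarz inequality to this form, and then in $L^2(f\otimes f)$, gives

$$I^2=[\psi,gf]^2\le\mu\,[gf,gf]\le\mu\,\sigma_\ell I.$$

So $I\le\mu\sigma_\ell$. Chebyshev's inequality and (4) now yield $\mathbb P(U_\ell<\mu/2)\le\beta/3$.

By Markov's inequality, $\mathbb P(\tau_\ell>3\mathbb E\tau_\ell/\beta)\le\beta/3$. Outside these two events, (4) gives

$$T\ge\frac{\beta\mu}{6\,\mathbb E\tau_\ell}\ge t:=\frac{e\Gamma}m.$$

**Threshold.** By the definition of $\Gamma(\tau)$, we have $\mathbb P(T^\pi\ge t)\le e^{-\nu}=\alpha\beta/18$. Let $j=\lfloor\alpha(B+1)/3\rfloor$. Since $j\ge1$, we have $j\ge\alpha(B+1)/6$, and so

$$\mathbb P\big(\#\{b:T^{\pi_b}\ge t\}\ge j\big)\le\frac{B\alpha\beta}{18j}\le\frac\beta3.$$

Outside the three exceptional events, $1+\#\{b:T^{\pi_b}\ge T\}\le j$ and the test rejects. ∎

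### B.3 Proof of Proposition 3

The following form of the Hardy–Littlewood–Sobolev inequality will be used twice.

**Lemma 9.** *Let $0<a<1$, $1<r<1/a$ and $1/r'=1/r-a$. With $g_\ell=|\varphi_\ell|*f$, we have*

$$\Big\|\sum_{\ell\ge0}v_\ell^ag_\ell\Big\|_{r'}\le C\|f\|_r,$$

*where $C$ may also depend on $a$.*

*Proof.* Let $h=\sum_\ell v_\ell^a|\varphi_\ell|$ and $w>0$. By summing geometric series, the terms with $v_\ell\ge w$ have a sum bounded pointwise by $C_1w^{a-1}$. The other terms have total integral at most $C_2w^a$.

Given $t>0$, choose $w$ with $C_1w^{a-1}=t/2$. Markov's inequality gives $|\{h>t\}|\le2C_2w^a/t=C_0t^{-1/(1-a)}$. Now apply (T4). ∎

**(a)** The first bound follows from $|k_\ell|\le\kappa/v_\ell$ and $\int f=2$. Young's inequality gives the second:

$$\sigma_\ell^2\le\|\varphi_\ell^2\|_1\|f\|_2^2=v_\ell^{-1}\|\varphi\|_2^2\|f\|_2^2.$$

**(b)** Since $k_\ell^2\le\kappa v_\ell^{-1}|k_\ell|$,

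$$\sum_\ell v_\ell^{2/r}\sigma_\ell^2\le\kappa\int f\sum_\ell v_\ell^{2/r-1}g_\ell.$$

For $a=2/r-1$, the exponent $r'$ in Lemma 9 is conjugate to $r$. Hölder's inequality completes the proof.

**(c)** For $z\in\mathbb Z^d$, let $w(z)$ be the supremum of $\varphi^2$ on $z+(-1,1)^d$. The supremum of $|K_i|$ on an interval is at most its average plus its variation there. Hence (V) implies $\sum_zw(z)<\infty$.

Let $f_z$ be the integral of $f$ over the cube of level $\ell$ indexed by $z$. Then

$$\sigma_\ell^2\le v_\ell^{-2}\sum_{z,z'}w(z-z')f_zf_{z'}\le Cv_\ell^{-2}\sum_zf_z^2=Cv_\ell^{-1}\|\Pi_\ell f\|_2^2.\qquad∎$$

### B.4 Proof of Proposition 4

**Reduction to a Rademacher chaos.** Write $Z'_a=Z_{\pi(a)}$. Let $H_\ell$ be the symmetric $m\times m$ matrix with zero diagonal and off-diagonal entries

$$(H_\ell)_{ij}=k_\ell(Z'_i,Z'_j)+k_\ell(Z'_{m+i},Z'_{m+j})-k_\ell(Z'_i,Z'_{m+j})-k_\ell(Z'_{m+i},Z'_j).$$

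Put $W_\ell=\epsilon^\top H_\ell\epsilon$, with $\epsilon$ independent of $(Z,\pi)$.

Averaging $\sum_{i,j}(H_\ell)_{ij}$ over all reorderings of $Z'_{m+1},\dots,Z'_N$ gives $m(m-1)U_\ell^\pi$. Swapping $Z'_i$ and $Z'_{m+i}$ whenever $\epsilon_i=-1$ turns this sum into $W_\ell$. Both operations preserve the law of $\pi$ and leave $\tau$ unchanged. Jensen's inequality therefore gives

$$\Gamma(\tau)\le\frac2m\Big\|\max_\ell|W_\ell|/\tau_\ell\Big\|_{(\nu)}. \tag{5}$$

Let $V_\ell$ be the $2m\times2m$ matrix with entries $|k_\ell(Z'_a,Z'_b)|\mathbf 1(a\ne b)$. Entrywise, $|H_\ell|$ is bounded by the sum of the four $m\times m$ blocks of $V_\ell$. Consequently,

$$\|H_\ell\|_F\le2\|V_\ell\|_F,\qquad\|H_\ell\|_{\rm op}\le2\|V_\ell\|_{\rm op}. \tag{6}$$

We need two lemmas. The first compares the random subsample of size $2m$ with the pooled sample, whatever the ratio $n/m$.

**Lemma 10.** *The variable $F=\max_{\ell\le J}\|H_\ell\|_F/(m\widehat\sigma_\ell)$ satisfies $\|F\|_{(2\nu)}\le C$.*

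*Proof.* Condition on $Z$ and fix $\ell$. The matrix $P_{ab}=v_\ell k_\ell(Z_a,Z_b)/\kappa$ is positive semidefinite with unit diagonal. For $I\subset\{1,\dots,N\}$, let $P_I$ be its principal submatrix and let $S(I)=\sum_{a\ne b\in I}P_{ab}^2$.

Since $P_I^2\preceq\|P_I\|_{\rm op}P_I$, every $a\in I$ satisfies

$$1+\sum_{b\in I\setminus\{a\}}P_{ab}^2=(P_I^2)_{aa}\le\|P_I\|_{\rm op}\le1+\sqrt{S(I)}.$$

It follows that $S(I)-S(I\setminus\{a\})\le2\sqrt{S(I)}$, and hence

$$\sqrt{S(I)}\le\sqrt{S(I\setminus\{a\})}+2. \tag{7}$$

Now let $I=\{\pi(1),\dots,\pi(2m)\}$ and $S=S(I)$. Fix $a\ne b$, and let $I'$ be a uniform subset of $I\setminus\{a,b\}$ of size $2m-2$. Then $I'\cup\{a,b\}$ has the law of $I$ conditioned on containing $a$ and $b$. By (7) and monotonicity of $S$, we have $\sqrt{S(I'\cup\{a,b\})}\le\sqrt S+4$.

For real $u\ge1$, put $y=\|\sqrt S\|_{(2u+2)}$. We obtain

$$y^{2u+2}=\sum_{a\ne b}P_{ab}^2\,\mathbb P(a,b\in I)\,\mathbb E[S^u\mid a,b\in I]\le\mathbb ES\cdot\mathbb E(\sqrt S+4)^{2u}\le\mathbb ES\cdot(y+4)^{2u}.$$

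If $y\ge8u$, this gives $y^2\le e\,\mathbb ES$. In all cases, then, $y\le2\sqrt{\mathbb ES}+8u$. By Markov's inequality,

$$\mathbb P\big(\sqrt S>e(2\sqrt{\mathbb ES}+8u)\big)\le e^{-2u}.$$

We have $\|V_\ell\|_F=\kappa\sqrt S/v_\ell$, $\sqrt{\mathbb ES}\le2mv_\ell\widehat\sigma_\ell/\kappa$ and $\widehat\sigma_\ell\ge v_\ell^{-1/2}$. For $t\ge1$, take $u=tm\sqrt{v_\ell}$. The definition of $J$ ensures that $u\ge tA\,2^{(J-\ell)/2}\ge 1$. By (6) and a union bound,

$$\mathbb P(F>Ct)\le\sum_{j\ge0}\exp(-2tA\,2^{j/2})\le Ce^{-tA}.$$

Integrating this tail gives $\|F\|_{(2\nu)}\le C(1+\nu/A)\le C$. ∎

The second lemma controls the operator norms at all scales together, using only $\|f\|_2$.

**Lemma 11.** *We have $\sum_{\ell=0}^Jv_\ell^2\,\mathbb E\|H_\ell\|_{\rm op}^4\le Cm^4(\|f\|_2^4+\|f\|_2^2)$.*

*Proof.* Let $y_a$ be the row sums of $V_\ell$, whose entries lie in $[0,\lambda]$ with $\lambda=\kappa/v_\ell$. Bounding one factor in each term of the trace by $\lambda$ gives

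$$\|V_\ell\|_{\rm op}^4\le\operatorname{tr}V_\ell^4\le\lambda\sum_{a,b}y_a(V_\ell)_{ab}\,y_b\le\lambda\sum_ay_a^3.$$

Given $\pi$, the $Z'_b$ are independent with densities at most $f$. Given also $Z'_a=x$, the variable $y_a$ is a sum of independent terms in $[0,\lambda]$, and its mean is at most $\bar y=2mg_\ell(x)$. Its third moment is therefore at most

$$\bar y^3+3\lambda\bar y^2+\lambda^2\bar y\le3(\bar y^3+\lambda^2\bar y).$$

Together with (6), this yields

$$v_\ell^2\,\mathbb E\|H_\ell\|_{\rm op}^4\le C\Big(m^4v_\ell\int fg_\ell^3+m^2v_\ell^{-1}\int fg_\ell\Big).$$

For the second term, use $\int fg_\ell\le\|\varphi\|_1\|f\|_2^2$ and $\sum_{\ell\le J}v_\ell^{-1}\le2m^2$. For the first, Lemma 9 with $a=1/3$ and $r=2$ gives

$$\sum_\ell v_\ell\int fg_\ell^3\le\int f\Big(\sum_\ell v_\ell^{1/3}g_\ell\Big)^3\le\|f\|_2\Big\|\sum_\ell v_\ell^{1/3}g_\ell\Big\|_6^3\le C\|f\|_2^4.\qquad∎$$

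**Proof of (a).** Define

$$\widetilde H_\ell=\frac{H_\ell}{m\widehat\sigma_\ell(1+F)},\qquad\lambda_\ell=\|\widetilde H_\ell\|_{\rm op},\qquad\mathcal N=\sum_{\ell\le J}\lambda_\ell^4.$$

Then $\lambda_\ell\le\|\widetilde H_\ell\|_F\le1$. For $x\ge4$ and $0<\lambda\le1$, we have $e^{-x/\lambda}\le\lambda^4e^{-x}$, because $1/\lambda-1\ge\ln(1/\lambda)$. Conditionally on $(Z,\pi)$, (T1) therefore gives, for $t\ge4/c$,

$$\mathbb P_\epsilon\Big(\max_\ell|\epsilon^\top\widetilde H_\ell\epsilon|>t\Big)\le2(J+1)e^{-ct^2}+2\mathcal Ne^{-ct}.$$

Since $\ln(J+1)\le CL$, the right-hand side is at most $4e^{-cu}$ when $t=C(\sqrt L+\ln(1+\mathcal N))+u$ and $u\ge0$. The conditional $L^\nu$-norm of the maximum is thus at most $C(\sqrt L+\ln(1+\mathcal N)+\nu)$. By (5), the Cauchy–Schwarz inequality and Lemma 10,

$$\Gamma(\tau^{(1)})\le C\big(\sqrt L+A+\|\ln(1+\mathcal N)\|_{(2\nu)}\big).$$

The bound $\mathcal N\le J+1$ proves the first claim.

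For the second, $\widehat\sigma_\ell\ge v_\ell^{-1/2}$ and Lemma 11 give $\mathbb E\mathcal N\le C(1+\|f\|_2)^4$. By Markov's inequality, $\ln(1+\mathcal N)$ exceeds $\ln(1+\mathbb E\mathcal N)+u$ with probability at most $e^{-u}$. Hence

$$\|\ln(1+\mathcal N)\|_{(2\nu)}\le\ln(1+\mathbb E\mathcal N)+2\nu,$$

and the second claim follows.

**Proof of (b).** We first show that both kinds of normaliser satisfy

$$\sum_{\ell\in\Lambda}\widehat\sigma_\ell^2/\tau_\ell^2\le4. \tag{8}$$

For a single test, the sum equals $1$. For $\tau^{(2)}$, note that $\Sigma(\theta)\ge\widehat\sigma_0^2\ge1$. For $j\ge0$, let $\Theta_j=\{\theta\in\Theta:2^j\le\Sigma(\theta)<2^{j+1}\}$. When this set is not empty, let $\theta_j$ be its smallest element. Since $v_\ell\le1$,

$$\sum_\ell\frac{\widehat\sigma_\ell^2}{(\tau_\ell^{(2)})^2}=\sum_\ell\max_{\theta\in\Theta}\frac{v_\ell^{2\theta}\widehat\sigma_\ell^2}{\Sigma(\theta)^2}\le\sum_{j:\Theta_j\ne\emptyset}4^{-j}\,\Sigma(\theta_j)\le\sum_{j\ge0}2^{1-j}=4.$$

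By (8),

$$\mathbb E_\epsilon\max_\ell\frac{W_\ell^2}{\tau_\ell^2}\le2\sum_\ell\frac{\|H_\ell\|_F^2}{\tau_\ell^2}\le8m^2F^2.$$

Apply (T2) conditionally on $(Z,\pi)$, and then (5) and Lemma 10. This gives $\Gamma(\tau)\le C\nu\|F\|_{(\nu)}\le CA$.

**Proof of (c).** Condition on $(Z,\pi)$. Let $a_{ij}(\ell)=v_\ell(H_\ell)_{ij}$ and $S_\ell=v_\ell W_\ell$, with $a_{ij}(-1)=0$ and $S_{-1}=0$.

For $i\ne j$, the entry $a_{ij}(\ell)$ is a signed sum of four terms $\varphi(2^\ell x)$, with $x$ not depending on $\ell$. The map $t\mapsto\varphi(tx)$ is a product of $d$ bounded functions, whose variations are at most those of the $K_i$. By (V), there is therefore a constant $C_0$ with

$$\sum_{\ell=0}^J|a_{ij}(\ell)-a_{ij}(\ell-1)|\le C_0.$$

Put $u_\ell=\sum_{i,j}|a_{ij}(\ell)-a_{ij}(\ell-1)|$, so that $\sum_\ell u_\ell\le C_0m^2$. For $\ell'<\ell$, (T2) gives

$$\mathbb E_\epsilon(S_\ell-S_{\ell'})^4\le81\Big(2\sum_{i,j}\big(a_{ij}(\ell)-a_{ij}(\ell')\big)^2\Big)^2\le\Big(18C_0\sum_{\ell'<l\le\ell}u_l\Big)^2.$$

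By (T3), $\mathbb P_\epsilon(\max_\ell|S_\ell|\ge t)\le Cm^4/t^4$. Thus $\max_\ell|S_\ell|$ has conditional $L^2$-norm at most $Cm$. By (T2), its $L^\nu$-norm is at most $C\nu m$. Since $S_\ell=W_\ell/\tau^{(3)}_\ell$, the claim follows from (5). ∎

### B.5 Proofs of Theorems 5 and 6

Since $\Delta^\star$ rejects whenever one of its three components does, it suffices to analyse one component for each class. Note that $f=2q+\psi=2p-\psi$. By (3), a bound on either density therefore gives a bound on $f$.

In each case below, Lemma 2 yields

$$\rho^2\le C\min_{0\le\ell\le J}\big\{2^{-2\ell s}+b_\ell/t\big\} \tag{9}$$

for some $b_\ell\ge v_\ell^{-1/2}$ and $0<t\le m/A$.

For $\ell>J$ we have $b_\ell/t>1$, whereas (3) gives $\rho\le2+R$ for every test. The minimum in (9) can therefore be taken over all $\ell\ge0$.

If $b_\ell\le Cv_\ell^{-\theta}$, it follows that

$$\rho\le Ct^{-s/(2s+d\theta)}. \tag{10}$$

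Indeed, for $t\ge1$ take the largest $\ell$ with $2^{\ell(2s+d\theta)}\le t$, and for $t<1$ use (3).

**Theorem 5.** By (3), $\|\Pi_\ell f\|_2\le2D_\ell+2+R\le CD_\ell$. Proposition 3(c) and (2) give $\sigma_\ell+\mathbb E\widehat\sigma_\ell\le Cb_\ell$ with $b_\ell=D_\ell/\sqrt{v_\ell}$.

For the single test at the minimising level, Proposition 4(b) gives (9) with $t=m/A$. For $\tau^{(1)}$, Proposition 4(a) gives (9) with $t=m/(A+L)$.

**Theorem 6(a), $r=1$.** Use $\tau^{(3)}$. Propositions 3(a) and 4(c) give (9) with $b_\ell=v_\ell^{-1}$ and $t=m/A$. Apply (10) with $\theta=1$.

**Theorem 6(a), $1<r<2$.** Here $\|f\|_r\le2M+2+R$. By Proposition 3(b) and (2), we have $\sigma_\ell\le Cv_\ell^{-1/r}$ and

$$\mathbb E\,\Sigma(1/r)\le\sum_{\ell\ge0}v_\ell^{2/r-1}+C\|f\|_r^2\le C.$$

Let $\theta$ be the smallest element of $\Theta$ with $\theta\ge1/r$. Then $\Sigma(\theta)\le\Sigma(1/r)$, and $v_\ell^{-\theta}\le2^dv_\ell^{-1/r}$ for $\ell\le J$. Hence $\mathbb E\tau_\ell^{(2)}\le Cv_\ell^{-1/r}$.

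Proposition 4(b) now gives (9) with $b_\ell=v_\ell^{-1/r}$ and $t=m/A$, and (10) concludes.

**Theorem 6(b).** By interpolation, $\mathcal L_r(M)\subset\mathcal L_2(M)$, so $\|f\|_2\le2M+2+R$. Proposition 3(a) and (2) give $\sigma_\ell+\mathbb E\widehat\sigma_\ell\le Cv_\ell^{-1/2}$.

The second bound of Proposition 4(a) gives (9) with $b_\ell=v_\ell^{-1/2}$ and $t=m/(A+\sqrt L)$. Apply (10) with $\theta=1/2$.

**Admissibility.** Both kinds of ball contain the uniform density when $M\ge1$. The class $\mathcal L_r(M)$ is stable under $\Pi_\ell$ by Jensen's inequality. For $q\in\mathcal W_r(M)$, let $h=\Pi_\ell\mathbf 1_\Omega$, which takes values in $[0,1]$ and has integral $|\Omega|$. By concavity,

$$\int_\Omega\Pi_\ell q=\int qh\le M\int_0^1|\{h>u\}|^{1-1/r}du\le M|\Omega|^{1-1/r}.$$

So $\mathcal W_r(M)$ is admissible too.

**Theorem 6(c).** For $q\in\mathcal W_r(M)$, let $q_1\ge q_2\ge\cdots$ be the masses of the cubes of level $\ell$. Then $jq_j\le M(jv_\ell)^{1-1/r}$, so

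$$\|\Pi_\ell q\|_2^2=v_\ell^{-1}\sum_jq_j^2\le M^2v_\ell^{1-2/r}\sum_{j\ge1}j^{-2/r}.$$

The series converges because $r<2$. Thus $D_\ell/\sqrt{v_\ell}\le Cv_\ell^{-1/r}$. Theorem 5 and (10), with $\theta=1/r$ and $t=m/(A+L)$, complete the proof. ∎
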